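# Online Non-convex Learning with Negative Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Oracle-based algorithms for online non-convex learning search for decisions with small past losses. This paper asks whether a learner in a drifting environment must sometimes search for decisions with *large* past losses, and how much weight it must put on them.

First, we characterize the minimax tracking error, up to universal constants, for every symmetric convex class of drifts and every convex cone of permitted weights. In the worst case, one reweighted oracle call is as good as exponentially many adaptive, nonlinear optimization or sampling calls.

Next, we determine the minimax dynamic regret under $k$-th order functional variation when the negative weight in each call is at most $\nu$ times the positive weight. For noisy losses that drift smoothly over the horizon, its dependence on $T$ and $\nu$ is
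$$\min\big\{T^{3/5},\ \nu^{-\frac{k-1}{2k+1}}T^{\frac{k+1}{2k+1}}\big\}.$$
An algorithm named FTEL attains this rate with one call per round. The matching lower bound holds once the dimension is at least logarithmic in $T$ and the number of calls. In particular, objectives that are monotone in the past losses cannot beat $T^{3/5}$, whereas any fixed $\nu>0$ gives the unrestricted minimax rate.

## 1 Introduction

In online learning, a learner picks $\mathbf x_t$ from a set $\mathcal K\subset\mathbb R^d$ in each round $t\le T$ and then pays $f_t(\mathbf x_t)$. We allow the losses to be non-convex and random, with means $g_t=\mathbb Ef_t$. In a changing environment, performance is measured by the *dynamic regret*
$$R_D=\sum_{t=1}^T\mathbb E\,r_t(\mathbf x_t),\qquad r_t=g_t-\min_{\mathcal K}g_t. \tag{1}$$
We call a single summand the *tracking error*.

For deterministic losses, Xu and Zhang [2024] bound (1) by $O(T^{2/3}(V_T+1)^{1/3})$, where $V_T=\sum_t\max_{\mathcal K}|f_{t+1}-f_t|$. Their algorithms FTPL-D, FTPL-D+ and FTPL-A call an offline oracle on perturbed sums of recent losses. Their experiments treat abrupt and gradual changes separately, but $V_T$ does not tell these apart. Smooth change is captured by the **$k$-th order functional variation**
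$$V^{(k)}_T=\sum_{t=1}^{T-k}\|\Delta^kg_t\|,\qquad \Delta g_t=g_{t+1}-g_t,\qquad \|g\|=\max_{\mathcal K}g-\min_{\mathcal K}g. \tag{2}$$

Under gradual change, the next optimum may be a decision that has been bad so far but is improving quickly. An oracle that rewards small past losses has no reason to return it. This raises our question: *can a learner anticipate drift by asking only for decisions that did well, and if not, how far must it depart from such requests?* We measure the departure by requiring the weights on past losses to lie in
$$\mathcal W_\nu=\Big\{w:\ \sum_u[-w_u]_+\le\nu\sum_u[w_u]_+\Big\},\qquad \nu\in[0,1]. \tag{3}$$

Table 1 summarizes the answer.

**Table 1:** Dynamic regret when $V_T^{(k)}\lesssim Th^k$ and $k\ge2$. Earlier bounds are evaluated at $V_T\asymp Th$, measured on the mean losses. We omit additive constants and the dependence on $d$, $k$ and the scale of the losses. Lower bounds assume (5).

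| Learner | Deterministic losses | Noisy losses, $h=1/T$ |
|---|---|---|
| Restarting [Besbes et al., 2015; Xu and Zhang, 2024] | $O(Th^{1/3})$ | $O(T^{2/3})$ |
| Greedy, first-order analysis [Zhao and Zhang, 2021] | $O(Th)$ | – |
| Best learner with $\nu=0$ (ours) | $\Theta(Th^2)$ | $\Theta(T^{3/5})$ |
| Best learner with $\nu>0$ (ours) | $\Theta(T\min\{h^2,\nu^{1-k}h^k\})$ | $\Theta(\min\{T^{3/5},\nu^{-\frac{k-1}{2k+1}}T^{\frac{k+1}{2k+1}}\})$ |
| Best unrestricted learner (ours) | $\Theta(Th^k)$ | $\Theta(T^{\frac{k+1}{2k+1}})$ |

Our contributions are as follows.

- For tracking error, we show that one explicit convex program gives the minimax value for every symmetric convex drift class and every weight cone.
- For dynamic regret, we propose FTEL and its adaptive version FTEL+. We prove that FTEL is optimal jointly in the horizon, dimension, noise level, drift speed and $\nu$.
- The lower bounds cover nonlinear objectives and sampling oracles, so they apply to both families of oracles used in online non-convex learning.

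## 2 Related Work

**Online Non-convex Learning.** Sublinear static regret is attainable with a sampling oracle [Krichene et al., 2015] or an optimization oracle [Agarwal et al., 2019; Suggala and Netrapalli, 2020; Charikar et al., 2026]. Xu and Zhang [2024] carry the second approach to dynamic environments. All of these methods put nonnegative weights on past losses. The idea of hiding a good action from an optimization oracle comes from Hazan and Koren [2016]. Here the action must also stay hidden from arbitrary perturbations and reweightings.

**Learning under Smooth Drift.** For bandits with finitely many arms, Jia et al. [2023] show that a restarting policy achieves $\tilde O(T^{3/5})$ under second-order smoothness. Suk [2024] obtains the exponent $\frac{k+1}{2k+1}$ for Hölder-smooth gaps. Both bounds are polynomial in the number of arms. Higher-order variation of comparators has been studied for convex losses [Baby and Wang, 2020; Wang et al., 2026]. Bastianello et al. [2023] extrapolate convex cost functions, and Brock and Nagler [2026] give upper bounds for weighted risk minimization under drift.

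The two extreme exponents in Table 1 are therefore familiar. To our knowledge, the oracle barrier between them and the trade-off in $\nu$ are new.

**Estimation and Approximation.** Positive linear operators saturate at order two [DeVore, 1972], and higher-order kernels take negative values [Tsybakov, 2009]. These facts concern a single linear rule, whereas our lower bounds concern adaptive algorithms. Theorem 1 is an oracle counterpart of the near-optimality of linear estimators [Donoho, 1994] and borrows that duality viewpoint.

## 3 Preliminaries

**Assumption 1.** $\mathcal K$ is compact, with $\ell_\infty$-diameter at most $D$.

**Assumption 2.** The losses $f_1,\dots,f_T$ are independent and $L$-Lipschitz in the $\ell_1$-norm. The noise $\xi_t=f_t-g_t$ is $2sL$-Lipschitz, where $s\in[0,1]$.

The value $s=1$ is always valid, and $s=0$ corresponds to an arbitrary deterministic sequence. We put $G=dDL$, so that $\|f_t\|,\|g_t\|\le G$, and let $\mathbf x_t^*$ minimize $g_t$. The constant $C$ is universal, and $C_k,c_k>0$ depend only on $k$. Their values may change from line to line.

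**Definition 1.** A **query** in round $t$ is a continuous function $\Psi(\mathbf x,a)$ on $\mathcal K\times\mathbb R^{T-1}$ that ignores $a_t,\dots,a_{T-1}$. Let $F(\mathbf x)=\Psi(\mathbf x,f_1(\mathbf x),\dots,f_{T-1}(\mathbf x))$. The oracle returns a point $\mathbf x$ and the values $f_1(\mathbf x),\dots,f_{t-1}(\mathbf x)$. At the learner's choice, $\mathbf x$ is either a minimizer of $F$ or a sample from the law proportional to $e^{-F}d\lambda$, for a probability measure $\lambda$ that the learner specifies.

**Definition 2.** Let $\mathcal W\subseteq\mathbb R^{T-1}$ be a closed convex cone, with dual $\mathcal W^*=\{p:\langle w,p\rangle\ge0\text{ for all }w\in\mathcal W\}$. A **$(\mathcal W,Q)$-learner** accesses the losses only through at most $Q$ queries in total, each satisfying
$$\Psi(\mathbf x,a+p)\ge\Psi(\mathbf x,a)\qquad\text{for all }\mathbf x,\ a\text{ and }p\in\mathcal W^*. \tag{4}$$
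It may be adaptive, randomized and computationally unbounded. An **unrestricted learner** sees the past loss functions in full.

**Remark.** The objective $\sum_uw_uf_u(\mathbf x)+\psi(\mathbf x)$ satisfies (4) exactly when $w\in\mathcal W$, whatever the perturbation $\psi$. Taking $\Psi=\|\mathbf x-\mathbf y\|_1$ evaluates the past losses at $\mathbf y$. For $\mathcal W_0$, condition (4) says only that $\Psi$ is nondecreasing in each past loss.

Our upper bounds hold for every $\mathcal K$, and their optimization queries are plain weighted sums. Our lower bounds use an exact oracle with a fixed tie-breaking rule, and they assume
$$\mathcal K=[0,D]^d,\qquad d\ge16\ln\big(8T(Q+1)\big). \tag{5}$$
For unrestricted learners, read $Q=0$ in (5). Some condition of this kind is needed, because in fixed dimension the losses can be tabulated on a net.

## 4 Online Non-convex Learning with Tracking Error

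A *drift class* is a nonempty compact convex set $\mathcal P\subseteq[-1,1]^T$ with $\mathcal P=-\mathcal P$. An environment *has drift in $\mathcal P$* if
$$\big((g_t(\mathbf x)-g_t(\mathbf y))/G\big)_{t\le T}\in\mathcal P\qquad\text{for all }\mathbf x,\mathbf y\in\mathcal K.$$
Examples include Hölder, polynomial, band-limited and seasonal drift.

Let $\mathcal Z=\{z\in\mathbb R^{T-1}:\|z\|_\infty\le1,\ \|z\|_2\le\sqrt d\}$, and write $q_{<T}=(q_1,\dots,q_{T-1})$. Define
$$\mathrm{err}(w)=\max_{q\in\mathcal P}\big(\langle w,q_{<T}\rangle-q_T\big)+s\max_{z\in\mathcal Z}\langle w,z\rangle,\qquad \omega=\inf_{w\in\mathcal W}\mathrm{err}(w). \tag{6}$$

**Theorem 1.** *Fix a drift class $\mathcal P$ and a closed convex cone $\mathcal W$. Consider environments that satisfy Assumptions 1 and 2 and have drift in $\mathcal P$.*

*(a) For every $w$, a minimizer $\mathbf x_T$ of $\sum_{u<T}w_uf_u$ satisfies $\mathbb E\,r_T(\mathbf x_T)\le CG\,\mathrm{err}(w)$.*

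*(b) Under (5), every $(\mathcal W,Q)$-learner has $\mathbb E\,r_T(\mathbf x_T)\ge G\omega/320$ in some such environment. If $\mathcal W=\mathbb R^{T-1}$, this also holds for unrestricted learners.*

**Remark.** The minimax tracking error is thus $\Theta(G\omega)$, and a single call attains it. The proof rests on the dual formula
$$\omega=\max\{-q_T:\ q\in\mathcal P,\ z\in\mathcal Z,\ q_{<T}+sz\in\mathcal W^*\}. \tag{7}$$
In words, $\omega$ is the largest advantage that a decision can have today while its past, up to noise, is unattractive to every permitted query.

## 5 Online Non-convex Learning with Dynamic Regret

We now fix an integer $k\ge2$ and a drift speed $h\in[1/T,1]$.

**Assumption 3.** $V_T^{(k)}\le GTh^k$.

For an integer window length $\gamma$, define the noise and bias terms
$$\eta(\gamma)=s\min\{1,\sqrt{d/\gamma}\},\qquad \beta_\nu(\gamma)=\min\{(h\gamma)^2,\ \nu^{1-k}(h\gamma)^k\},$$
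where $0^{1-k}=\infty$. The optimal average regret will be
$$\mathcal E_\nu=\min_{1\le\gamma\le T}\{\eta(\gamma)+\beta_\nu(\gamma)\}. \tag{8}$$

### 5.1 Follow the Extrapolated Leader

For a window length $B$, write $\bar f_t=\frac1B\sum_{j=1}^Bf_{t-j}$, and use the same notation for other sequences. This average lags behind the present. We correct the lag with small multiples of distant windows. The farther away they are, the less weight they need.

**Lemma 1.** *There is a constant $A_k\ge1$ with the following property. Let $\nu\in(0,1]$, $m=\lceil A_k/\nu\rceil$ and $B\ge1$. Then there are $\lambda_0,\dots,\lambda_{k-1}$ with $\sum_i|\lambda_i|\le\nu$ such that the forecast*
$$\hat f_t=\bar f_t+\sum_{i=0}^{k-1}\lambda_i\,\bar f_{t-imB} \tag{9}$$
*is exact for every polynomial sequence of degree less than $k$.*

The coefficients solve a $k\times k$ linear system. The weights in (9) sum to one and have negative mass at most $\nu$, so they lie in $\mathcal W_\nu$.

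---
**Algorithm 1** Follow the Extrapolated Leader (FTEL)

**Input:** window $\gamma$, order $k$, budget $\nu$, and a mode.

*Plain mode:*
1. For $t\le2$, play a fixed point of $\mathcal K$.
2. For $t>2$, set $B=\min\{\gamma,\lfloor(t-1)/2\rfloor\}$ and play a minimizer of $\bar f_t$.

*Extrapolated mode (for $\nu>0$):*
1. For $t\le km$, follow the plain mode with window $1$.
2. For $t>km$, set $B=\min\{\gamma,\lfloor(t-1)/(km)\rfloor\}$ and play a minimizer of (9).
---

**Theorem 2.** *Under Assumptions 1–3, Algorithm 1 is a $(\mathcal W_\nu,T)$-learner. For one of its modes and some power of two $\gamma\le T$, it satisfies*
$$R_D\le C_kG(1+T\mathcal E_\nu).$$

**Remark.** For deterministic losses, $\mathcal E_\nu=\min\{h^2,\nu^{1-k}h^k\}$. For $s=1$, $h=1/T$ and $d\le T$, balancing the two terms of (8) gives
$$T\mathcal E_\nu\asymp\min\Big\{d^{\frac25}T^{\frac35},\ \nu^{-\frac{k-1}{2k+1}}\,d^{\frac k{2k+1}}\,T^{\frac{k+1}{2k+1}}\Big\}. \tag{10}$$
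Negative weights therefore start to help at $\nu\asymp(d/T)^{\frac{k-2}{5(k-1)}}$.

### 5.2 FTEL+

The best mode and window depend on $h$ and $s$. We remove this dependence by sampling among experts, as Xu and Zhang [2024] do. Our meta-algorithm is AdaHedge [de Rooij et al., 2014], whose overhead shrinks with the noise.

---
**Algorithm 2** FTEL+

1. Run one copy of Algorithm 1 for each available mode and each power of two $\gamma\le T$. Let $N=O(\log T)$ be the number of copies.
2. In round $t$, receive their decisions $\mathbf x_t^i$ and play one drawn from the AdaHedge distribution.
3. Give AdaHedge the losses $\ell_t^i=\big(f_t(\mathbf x_t^i)-\min_jf_t(\mathbf x_t^j)\big)/G$.
---

**Theorem 3.** *Under Assumptions 1–3, Algorithm 2 is a $(\mathcal W_\nu,2NT)$-learner. Without knowing $h$ or $s$, it satisfies*
$$R_D\le C_kG(1+T\mathcal E_\nu)+CG\big(\ln N+s\sqrt{T\ln N}\big).$$

**Remark.** Since $T\mathcal E_\nu\ge s\sqrt T$, adaptation costs at most a factor $O(\log\log T)$.

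### 5.3 Lower Bound

**Theorem 4.** *Assume (5). For every $(\mathcal W_\nu,Q)$-learner, there is an environment satisfying Assumptions 1–3 in which*
$$R_D\ge c_kG(1+T\mathcal E_\nu).$$
*For $\nu=1$, the same bound holds for unrestricted learners.*

**Remark.** Theorem 4 does not follow by summing Theorem 1 over rounds. Once discovered, a good decision can be reused. The construction must therefore retire each optimum smoothly while concealing the next one.

## 6 Application to Monotone Learners

FTPL-D, FTPL-D+ and FTPL-A are $(\mathcal W_0,O(T\log T))$-learners, and so is Hedge on a continuum. They remain $\mathcal W_0$-learners under any of the following changes:

- choosing nonnegative weights or regularizers from earlier answers;
- replacing the sum by a maximum, a median, a conditional value-at-risk or a log-sum-exp;
- adding penalties $[f_u(\mathbf x)-c_u]_+$ that protect earlier tasks.

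Take $s=1$, $h=1/T$, polynomially many queries, and $d=\Theta(\log T)$ satisfying (5). By Theorem 4, each of these methods suffers regret $\Omega(GT^{3/5})$ for every fixed $k\ge2$. By Theorem 3, FTEL+ with any fixed $\nu>0$ achieves $\tilde O(GT^{4/7})$ for $k=3$, and its exponent tends to $1/2$ as $k$ grows.

## 7 Conclusion and Future Work

We have determined how the weights that an oracle accepts limit a learner's ability to follow drift. Tracking error is characterized for all cones and symmetric convex drift classes, and dynamic regret for all budgets of negative weight under $k$-th order variation.

Two questions remain open. The first is whether dynamic regret has a formula as general as (6). The second is how much of the barrier survives for convex losses, since our hard instances have many separate wells.

## A Theoretical Analysis

### A.1 Proof of Theorem 1

We first control the noise, using the $\ell_1$–$\ell_2$ splitting of Montgomery-Smith [1990].

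**Lemma 2.** *For fixed $w$,*
$$\mathbb E\Big\|\sum_uw_u\xi_u\Big\|\le CsG\max_{z\in\mathcal Z}\langle w,z\rangle\le CsG\min\{\|w\|_1,\sqrt d\|w\|_2\}.$$

*Proof.* Let $X=\sum_uw_u\xi_u$. Since $\|\xi_u\|\le2sG$, we have $\|X\|\le2sG\|w\|_1$.

By Hoeffding's lemma, $X(\mathbf x)-X(\mathbf y)$ is sub-Gaussian with parameter $A\|\mathbf x-\mathbf y\|_\infty$, where $A=2sLd\|w\|_2$. Dudley's inequality [Vershynin, 2018, Section 8.1] bounds the expected oscillation of such a process by $CA\int_0^D\sqrt{\ln\mathcal N(\rho)}\,d\rho$. Here $\mathcal N(\rho)\le(2D/\rho)^d$ is the $\ell_\infty$ covering number of $\mathcal K$. Hence $\mathbb E\|X\|\le CsG\sqrt d\|w\|_2$.

The support function of an intersection of two norm balls is the infimal convolution of the dual norms:
$$\max_{z\in\mathcal Z}\langle w,z\rangle=\min_{w=w'+w''}\big(\|w'\|_1+\sqrt d\|w''\|_2\big).$$
Apply the first bound to $w'$ and the second to $w''$. ∎

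**Part (a).** The vector $q_t=(g_t(\mathbf x_T^*)-g_t(\mathbf x_T))/G$ lies in $\mathcal P$. Optimality of $\mathbf x_T$ gives $G\langle w,q_{<T}\rangle\ge-\|X\|$. Therefore
$$r_T(\mathbf x_T)=-Gq_T\le G\big(\langle w,q_{<T}\rangle-q_T\big)+\|X\|,$$
and Lemma 2 completes the proof.

**The hard environments.** The following construction is used for both lower bounds. Assume (5).

A Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of the vertices of the cube. We can therefore greedily choose at least $e^{d/8}$ vertices at pairwise $\ell_1$-distance at least $dD/4$. Given $n\le T$, form $n$ disjoint groups of $M=\lfloor e^{d/8}/T\rfloor$ such vertices $\mathbf v_{ij}$. Define
$$b_{ij}(\mathbf x)=\big[G/10-L\|\mathbf x-\mathbf v_{ij}\|_1\big]_+,\qquad \mathcal C_{ij}=\{\mathbf x\in\mathcal K:b_{ij}(\mathbf x)>0\}.$$
The cells $\mathcal C_{ij}$ have disjoint closures. Hence $\sum a^{ij}b_{ij}$ is $L\max|a^{ij}|$-Lipschitz, and its oscillation is at most $(G/5)\max|a^{ij}|$.

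For each group $i$, take $\mu^i,q^i,z^i\in\mathbb R^T$ with
$$|\mu_t^i|+|q_t^i|\le\tfrac12,\qquad\|z^i\|_\infty\le\tfrac14,\qquad\|z^i\|_2^2\le\tfrac d{16}, \tag{11}$$
and put $p^i=q^i+\frac s4z^i$. Draw $J_1,\dots,J_n$ independently and uniformly from $\{1,\dots,M\}$. Given these indices, draw independent signs $\zeta_t^{ij}\in\{\pm1\}$ with mean $-z_t^i$ if $j=J_i$ and mean zero otherwise. Set
$$f_t=\sum_{i,j}a_t^{ij}b_{ij},\qquad a_t^{ij}=\mu_t^i+\tfrac s4\zeta_t^{ij}+\mathbf 1\{j=J_i\}\,p_t^i. \tag{12}$$

For fixed $(J_i)$, we have $|a_t^{ij}|\le1$. The mean of $a_t^{ij}$ is $\mu_t^i+\mathbf 1\{j=J_i\}q_t^i$, and its deviation from the mean is at most $s/2$. Thus Assumptions 1 and 2 hold.

We implement the oracle as follows. Partition $\mathcal K$ into *regions*, namely the cells and the remainder, and give each region a score.

- For a minimization query, the score is the minimum of $F$ over the closure of the region.
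- For a sampling query, it is $-\ln\int_{\text{region}}e^{-F}d\lambda$ minus a fresh standard Gumbel variable.

The oracle selects the region of least score, breaking ties in a fixed order. It returns the lexicographically first minimizer over that region's closure, or a sample from the law conditioned on that region. This is exact in both cases, by the Gumbel-max identity in the second.

**Lemma 3.** *Suppose that $(p_u^i)_{u<t}$ is a prefix of a vector in $\mathcal W^*$. Then every $(\mathcal W,Q)$-learner satisfies $\Pr(\mathbf x_t\in\mathcal C_{iJ_i})\le1/2$. If this prefix is zero, the same holds for unrestricted learners.*

*Proof.* Condition on the coefficients of all other groups and on the internal randomness of the learner and the oracle. Consider an auxiliary run in which the term $p^i$ is deleted from (12). This run is a function of the signs of group $i$ alone.

Let $H_j$ be the event that the auxiliary run selects $\mathcal C_{ij}$ in some query up to round $t$, or plays in $\mathcal C_{ij}$ in round $t$. At most $Q+1$ of the events $H_j$ occur.

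Suppose that $J_i=j$ and that $H_j$ fails. We claim that the true run agrees with the auxiliary run through round $t$. Indeed, assume that they agree before some query. Restoring $p^i$ adds $b_{ij}(\mathbf x)(p_u^i)_{u<t}$ to the past losses at $\mathbf x$. By (4), the score of $\mathcal C_{ij}$ does not decrease, and the other scores do not change. The same region is therefore selected. It is not $\mathcal C_{ij}$, so the answer is also the same. The claim follows by induction, and it implies $\mathbf x_t\notin\mathcal C_{ij}$.

Let $\mathbb P_j$ be the law of the signs of group $i$ given $J_i=j$, and let $\mathbb P_0$ be the uniform law. The likelihood ratio is $\prod_u(1-z_u^i\zeta_u^{ij})$. Its second moment under $\mathbb P_0$ is $\prod_u(1+(z_u^i)^2)\le e^{d/16}$. By the Cauchy–Schwarz and Jensen inequalities,
$$\Pr(\mathbf x_t\in\mathcal C_{iJ_i})\le\frac1M\sum_j\mathbb P_j(H_j)\le\Big(\frac{e^{d/16}}M\sum_j\mathbb P_0(H_j)\Big)^{1/2}\le\big(2T(Q+1)e^{-d/16}\big)^{1/2}\le\frac12.$$

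If the prefix is zero, the two runs have identical losses before round $t$. The same calculation then applies to an unrestricted learner, with $H_j=\{\mathbf x_t\in\mathcal C_{ij}\}$ and $Q=0$. ∎

**Part (b).** The function $\langle w,q_{<T}+sz\rangle-q_T$ is affine in $w$ and in $(q,z)$. Since $\mathcal W$ is convex and $\mathcal P\times\mathcal Z$ is compact and convex, the minimax theorem lets us exchange the infimum and the maximum in (6). The infimum over $w\in\mathcal W$ is $-q_T$ if $q_{<T}+sz\in\mathcal W^*$, and $-\infty$ otherwise. This proves (7).

Let $(q,z)$ attain (7). Use (12) with a single group, $\mu^1=0$, $q^1=q/16$ and $z^1=(z,0)/4$. Then (11) holds, and $p^1_{<T}=(q_{<T}+sz)/16\in\mathcal W^*$.

The mean losses are $g_t=q_tb_{1J_1}/16$, so the drift lies in $\mathcal P$ by symmetry and convexity. Every point outside $\mathcal C_{1J_1}$ has $r_T=G\omega/160$. By Lemma 3, the tracking error averaged over $J_1$ is at least $G\omega/320$. Some fixed value of $J_1$ attains this bound. ∎

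### A.2 Proof of Theorem 2

**Proof of Lemma 1.** On polynomials of degree less than $k$, use the norm $|P|=\max_{0\le i<k}|P(-i)|$. Since this space is finite-dimensional, there is $A_k\ge1$ with $\max_{y\in[-k,0]}|P'(y)|\le A_k|P|/2$.

Let $(UP)(y)=\frac1B\sum_{j=1}^BP(y-j/(mB))$. Each shift is at most $1/m$, so $|UP-P|\le\nu|P|/2$. By the Neumann series, $U$ is invertible and $U^{-1}-\mathrm{Id}$ has operator norm at most $\nu$.

The values $P(-i)$ are free coordinates on this space. Hence
$$\big((U^{-1}-\mathrm{Id})P\big)(0)=\sum_i\lambda_iP(-i)\qquad\text{with}\quad\sum_i|\lambda_i|\le\nu.$$
Replacing $P$ by $UP$ gives $P(0)=(UP)(0)+\sum_i\lambda_i(UP)(-i)$. This is the claim in the time variable $u=t+mBy$. ∎

For an interval $I=[a,b]$ of $n$ rounds, write $V_I^{(k)}=\sum_{t=a}^{b-k}\|\Delta^kg_t\|$. The next lemma contains discrete forms of Taylor's theorem and the Landau–Kolmogorov inequality.

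**Lemma 4.** *(i) Let $n\ge k$, and let $P$ be the polynomial in $t$ of degree less than $k$ that agrees with $g$ on the last $k$ rounds of $I$. For $0\le j<k$ and $a\le t\le b-j$,*
$$\|\Delta^j(g-P)_t\|\le(b-t)^{k-1-j}V_I^{(k)}.$$

*(ii) $V_I^{(2)}\le C_k\big(G/n+n^{k-2}V_I^{(k)}\big)$.*

*(iii) Under Assumption 3, $V_T^{(2)}\le C_kGTh^2$.*

*Proof.* (i) We have $\Delta^k(g-P)=\Delta^kg$, and $\Delta^j(g-P)_{b-j}=0$ for $j<k$. Sum backwards from $b-j$, successively for $j=k-1,\dots,0$.

(ii) The cases $k=2$ and $n<k$ are immediate. Otherwise, (i) gives $\|P_t\|\le G+n^{k-1}V_I^{(k)}$ on $I$. Expand $P$ in the Lagrange basis at $k$ rounds of $I$ with spacing $\lfloor(n-1)/(k-1)\rfloor\ge n/(4k)$. The basis polynomials have second derivatives at most $C_k/n^2$ on $I$, so
$$\|\Delta^2P_t\|\le C_kn^{-2}\big(G+n^{k-1}V_I^{(k)}\big).$$
Add the bound in (i) for $j=2$, and sum over $t$.

(iii) We may assume $T\ge3$. Let $n=\min\{T,\lceil3/h\rceil\}$, which lies in $[1/h,4/h]$. Cover the horizon by intervals of length $n$ whose starting points are $n-2$ apart, shifting the last one to end at $T$. Any three consecutive rounds lie in one interval. There are $O(T/n)$ intervals, and each round lies in at most four. Summing (ii) gives the claim. ∎

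We also need to account for the shorter initial windows. For $B\le\gamma$ we have $\eta(B)\le\sqrt{\gamma/B}\,\eta(\gamma)$. Hence, for all positive integers $H$ and $n$,
$$\sum_{H<t\le n}\eta\big(\min\{\gamma,\lfloor(t-1)/H\rfloor\}\big)\le(n+2H\gamma)\,\eta(\gamma). \tag{13}$$

The analysis of the plain mode uses the classical fact that pointwise minima preserve upper bounds on second differences.

**Lemma 5.** *For $\gamma\le n\le T$, the plain mode satisfies*
$$\sum_{t\le n}\mathbb E\,r_t(\mathbf x_t)\le C\Big[G+Gn\,\eta(\gamma)+\gamma^2\big(V^{(2)}_{[1,n]}+G/n\big)\Big].$$

*Proof.* We may assume $n\ge3$. For $1<t<n$, let $\kappa_t=\max_{\mathcal K}(r_{t+1}-2r_t+r_{t-1})$. Evaluating at $\mathbf x_t^*$ shows that $\kappa_t\ge0$.

Fix any $\mathbf x_0$. The functions $\Delta^2r_{t-1}$ and $\Delta^2g_{t-1}$ differ by a constant, so
$$\kappa_t\le\|\Delta^2g_{t-1}\|+\Delta^2r_{t-1}(\mathbf x_0).$$
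The last terms telescope to $\Delta r_{n-1}(\mathbf x_0)-\Delta r_1(\mathbf x_0)$. Comparing $\Delta g_t$ with its average $(g_n-g_1)/(n-1)$ gives
$$|\Delta r_t(\mathbf x_0)|\le\|\Delta g_t\|\le V^{(2)}_{[1,n]}+2G/(n-1).$$
Consequently,
$$\sum_t\kappa_t\le3V^{(2)}_{[1,n]}+4G/(n-1). \tag{14}$$

Fix $3\le t\le n$, with window $B$, and put $K_t=\sum_{t-2B<u<t}\kappa_u$. A second difference with step $j$ is a sum of unit-step second differences with coefficients at most $j$. So whenever $j\ge0$ and $[v-j,v+j]\subseteq[t-2B,t]$, we have pointwise
$$r_{v+j}+r_{v-j}-2r_v\le BK_t.$$
We apply this in two ways, using that all gaps are nonnegative.

- Taking $v=t-j$ and averaging over $1\le j\le B$ gives $r_t\le2\bar r_t+BK_t$.
- Taking $v=t-B$, evaluating at $\mathbf x_v^*$ and averaging over $0\le j<B$ gives $\min\bar r_t\le BK_t$.

Since $\bar r_t(\mathbf x_t)\le\min\bar r_t+\|\bar\xi_t\|$, it follows that $r_t(\mathbf x_t)\le3\gamma K_t+2\|\bar\xi_t\|$. Each $\kappa_u$ appears in at most $2\gamma$ of the sums $K_t$. Now sum over $t$ and use (14), Lemma 2 and (13) with $H=2$. ∎

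By Lemma 5, Lemma 4(iii) and $1/T\le h$, the plain mode satisfies
$$R_D\le C_kG\big[1+T\eta(\gamma)+T(h\gamma)^2\big]. \tag{15}$$

**Extrapolated mode.** Let $H=km\le C_k/\nu$. For $t>H$, let $I=[t-HB,t]$, and denote by $\hat g_t$ and $\hat\xi_t$ the forecasts (9) of the means and the noise. Subtract from $g$ the polynomial of Lemma 4(i). Lemma 1 then gives
$$\|\hat g_t-g_t\|\le\big(B^{k-1}+\nu(HB)^{k-1}\big)V_I^{(k)}.$$
Each term $\|\Delta^kg_u\|$ occurs for at most $H\gamma$ values of $t$. Since $k\ge2$,
$$\sum_{t>H}\|\hat g_t-g_t\|\le(H+\nu H^k)\gamma^kV_T^{(k)}\le C_k\nu^{1-k}\gamma^kV_T^{(k)}.$$

The weights satisfy $\|w\|_1\le2$ and $\|w\|_2\le2/\sqrt B$. Lemma 2 and (13) therefore give
$$\sum_{t>H}\mathbb E\|\hat\xi_t\|\le CG(T+2H\gamma)\eta(\gamma).$$
Moreover, $r_t(\mathbf x_t)\le\|\hat g_t-g_t\|+\|\hat\xi_t\|$ for $t>H$.

By Lemma 5 with window $1$ and Lemma 4(ii), the first $\min\{H,T\}$ rounds cost at most $C_k\big[G+GH\eta(1)+H^{k-2}V_T^{(k)}\big]$. Also $\eta(1)\le\gamma\eta(\gamma)$. Altogether, whenever $\gamma\le\nu T$,
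$$R_D\le C_kG\big[1+T\eta(\gamma)+T\nu^{1-k}(h\gamma)^k\big]. \tag{16}$$

**Choice of parameters.** Let $\gamma$ attain (8).

- If $h\gamma>1$, then $\mathcal E_\nu\ge1$, and the trivial bound $R_D\le GT$ suffices.
- If $\beta_\nu(\gamma)=(h\gamma)^2$, use (15).
- In the remaining case, $\nu^{k-1}>(h\gamma)^{k-2}\ge(h\gamma)^{k-1}$. Hence $\gamma\le\nu/h\le\nu T$, and (16) applies.

Rounding $\gamma$ down to a power of two multiplies $\eta$ by at most $\sqrt2$ and does not increase the other terms. ∎

### A.3 Proof of Theorem 3

**Lemma 6** [de Rooij et al., 2014]. *For losses $\ell_t\in[0,1]^N$, the AdaHedge distributions $\rho_t$ satisfy*
$$\sum_t\langle\rho_t,\ell_t\rangle-\min_i\sum_t\ell_t^i\le2\sqrt{\ln N\sum_t\mathrm{Var}_{i\sim\rho_t}(\ell_t^i)}+\tfrac43\ln N+2.$$

The distribution $\rho_t$ and the points $\mathbf x_t^i$ are independent of $f_t$. A variance is at most the second moment about any point. Using $r_t\le G$ and $\|\xi_t\|\le2sG$, we get
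$$G^2\,\mathbb E\,\mathrm{Var}_{i\sim\rho_t}(\ell_t^i)\le\mathbb E\sum_i\rho_t^i\big(f_t(\mathbf x_t^i)-f_t(\mathbf x_t^*)\big)^2\le G\,\mathbb E\,r_t(\mathbf x_t)+4s^2G^2.$$

Let $R_D^i$ be the dynamic regret of copy $i$. Lemma 6 and Jensen's inequality give
$$R_D\le R_D^i+2\sqrt{(GR_D+4s^2G^2T)\ln N}+G\big(\tfrac43\ln N+2\big).$$
Use $2\sqrt{GR_D\ln N}\le R_D/2+2G\ln N$, rearrange, and choose $i$ by Theorem 2. Each copy needs one minimization and one evaluation per round, which gives the query count. ∎

### A.4 Proof of Theorem 4

A regret of $G/20$ is unavoidable in the first round. To see this, let all losses equal $-b_{11}$ or let all equal $-b_{12}$, with equal probability. It therefore suffices to prove $R_D\ge c_kGT\mathcal E_\nu$.

For $\nu>1/2$ we have $\mathcal E_\nu\le2^{k-1}\mathcal E_1$. So only two cases need to be treated:

- **Case A:** $\nu\le1/2$, with a $(\mathcal W_\nu,Q)$-learner.
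- **Case B:** $\nu=1$, with an unrestricted learner.

**Step 1: the scale.** Let $\gamma$ be the least positive integer with $\beta_\nu(\gamma)\ge\eta(\gamma)$. Since $\beta_\nu(T)\ge1$, we have $\gamma\le T$.

If $\gamma=1$, put $\epsilon=\beta_\nu(1)$, so that $\mathcal E_\nu\le2\epsilon$. Otherwise put $\epsilon=\eta(\gamma)$, so that $\mathcal E_\nu\le2\eta(\gamma-1)\le2\sqrt2\,\epsilon$. In both cases,
$$\mathcal E_\nu/3\le\epsilon\le\min\{1,\ (h\gamma)^2,\ \nu^{1-k}(h\gamma)^k\}. \tag{17}$$

**Step 2: the profiles.** Fix a smooth odd function $S$ with $0\le S'\le1$, $S(y)=y$ on $[-1,1]$, and $S(y)=2$ for $y\ge3$. All cells of a group will share the capped parabola
$$\pi(y)=5\epsilon^{-1}S(\sqrt\epsilon\,y)^2.$$
The special cell of the group receives an additional profile $\phi$. A correction $e$, which is zero outside $(-1,0)$, will be concealed in the noise.

- In Case A, let $\theta=\max\{2\nu,\epsilon\}\le1$. Put $\phi(y)=-S(\theta(2y+1))/\theta$, and $e(y)=2y+2$ on $(-1,0)$.
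- In Case B, fix a smooth nondecreasing $\chi$ that equals $0$ for $y\le-1$ and $1$ for $y\ge-1/4$. Put $\phi=-\chi$, and $e=\chi$ on $(-1,0)$.

In both cases $0\le e\le2$, and
$$\phi\le-\tfrac12\ \text{ on }[-\tfrac14,0],\qquad|\phi(y)|\le\min\{2|y|+1,\ 2/\epsilon\}. \tag{18}$$

We also have
$$\epsilon\big(\sup|\pi^{(k)}|+\sup|\phi^{(k)}|\big)\le C_k(h\gamma)^k. \tag{19}$$
Indeed, the first term is at most $C_k\epsilon^{k/2}$. The second is at most $C_k(\epsilon\nu^{k-1}+\epsilon^k)$ in Case A and at most $C_k\epsilon$ in Case B. Each of these is bounded by (17), using $\epsilon\le\sqrt\epsilon\le h\gamma$.

**Step 3: the environment.** Use (12) with $n=\lfloor T/\gamma\rfloor$ groups. Write $y_i(t)=(t-i\gamma)/\gamma$. For a constant $c\le1/100$ depending only on $k$, set
$$\mu_t^i=-\tfrac14+c\epsilon\,\pi(y_i(t)),\qquad q_t^i=c\epsilon\,\phi(y_i(t)),\qquad z_t^i=\frac{4c\epsilon}s\,e(y_i(t)).$$

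If $\gamma=1$, then $e$ vanishes at every $y_i(t)$, and we take $z^i=0$. Otherwise $\epsilon=\eta(\gamma)$ and $s>0$. Then $z^i$ has fewer than $\gamma$ nonzero entries, each at most $8c\min\{1,\sqrt{d/\gamma}\}$.

Since $0\le\epsilon\pi\le20$ and $\epsilon|\phi|\le2$, condition (11) holds and $\mu_t^i<0$. By (19), the $k$-th differences of all mean coefficients are at most $cC_kh^k$ in absolute value. For small enough $c$, this gives $\|\Delta^kg_t\|\le Gh^k$, so Assumption 3 holds.

**Step 4: the special cell is hidden.** Call round $t$ *critical for group $i$* if $y_i(t)\in[-1/4,0]$. No round is critical for two groups. The total number of critical rounds is $n(\lfloor\gamma/4\rfloor+1)\ge T/8$.

Let $t$ be critical for group $i$, and let $u<t$. Then $y_i(u)<0$ and $p_u^i=c\epsilon\,(\phi+e)(y_i(u))$.

In Case B, this value is zero. In Case A, $\phi+e$ equals $1$ on $(-1,0)$ and lies in $[1,2/\theta]$ on $(-\infty,-1]$. Every vector $p$ with entries in $[1,2/\theta]$ belongs to $\mathcal W_\nu^*$, because for $w\in\mathcal W_\nu$,
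$$\langle w,p\rangle\ge\sum_u[w_u]_+-\frac2\theta\sum_u[-w_u]_+\ge\Big(1-\frac{2\nu}\theta\Big)\sum_u[w_u]_+\ge0.$$
So Lemma 3 applies in both cases, and $\Pr(\mathbf x_t\in\mathcal C_{iJ_i})\le1/2$.

**Step 5: all other decisions are worse.** Let $t$ be critical for group $i$, so that $\pi(y_i(t))\le5/16$. For any other group $i'$, the value $y=y_{i'}(t)$ satisfies $|y|\ge3/4$. By (18),
$$\pi(y)-|\phi(y)|\ge\begin{cases}5y^2-2|y|-1\ge5/16,&|y|\le\epsilon^{-1/2},\\ 3/\epsilon\ge5/16,&|y|>\epsilon^{-1/2}.\end{cases}$$
Hence every cell other than $\mathcal C_{iJ_i}$ has mean coefficient at least $\mu_t^i$. This includes special cells that the learner has already discovered.

Since $\mu_t^i<0$, it follows that $g_t\ge G\mu_t^i/10$ outside $\mathcal C_{iJ_i}$. On the other hand, (18) gives $g_t(\mathbf v_{iJ_i})\le G(\mu_t^i-c\epsilon/2)/10$. Thus $r_t\ge cG\epsilon/20$ outside $\mathcal C_{iJ_i}$.

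Combining Steps 4 and 5 with (17), the regret averaged over $(J_i)$ is at least
$$\frac T8\cdot\frac12\cdot\frac{cG\epsilon}{20}\ \ge\ \frac c{960}\,GT\mathcal E_\nu.$$
Some fixed choice of $(J_i)$ attains this bound. ∎
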